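\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\andn}{\ensuremath{\mathrm{AND}_n}}
\newcommand{\orn}{\ensuremath{\mathrm{OR}_n}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\tot}[1]{\langle #1\rangle}

\title{Genetic Programming With AND and OR Evolves Boolean Conjunctions and Disjunctions in $\Theta(n\log n)$ Iterations Without Bloat Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doerr, Lissovoi and Oliveto proved that RLS-GP with subtree deletion, the functions AND and OR, positive literals and the complete truth table evolves the conjunction or disjunction of $n$ variables in $O(\ell n\log^2 n)$ expected iterations, if trees are limited to $\ell=(1+c)n$ leaves. They left open whether the limit can be removed. We determine the order of the expected runtime for every limit $\ell=n+d$ with $d\ge0$. It is
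\[
\Theta\Big(n\log n+\frac{n^2\log(d+2)}{d+1}\Big),
\]
and it is $\Theta(n\log n)$ without a limit. This improves the earlier bound by a factor of order $n\log n$ and solves the open problem. The upper bound holds from every initial tree, at an additive cost linear in its size. It also holds for every training set that contains $n$ particular inputs. The main step of the proof shows that, on average over a run, a constant fraction of the insertions take place outside all subtrees rooted at the unwanted function.
\end{abstract}

\section{Introduction}

Genetic Programming (GP) searches for a program with a prescribed input/output behaviour by repeated variation and selection. In the tree-based form of \citet{Koza92}, the user supplies the functions and terminals from which programs are assembled. The user seldom knows which of them are needed, so it is important to understand what an unnecessary component costs.

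Runtime analyses of GP began with problems in which fitness depends on the structure of a tree \citep{DNO11}. Even there, the growth of redundant code, known as bloat, is hard to control \citep{DKLL18}. For executable programs, \citet{MO16} showed that the local search algorithm RLS-GP evolves the conjunction \andn{} of $n$ variables in $O(n\log n)$ expected iterations when AND is the only function. \citet{LO19} extended this work to global mutation and to further training sets. Recently, \citet{DKO26} analysed Cartesian GP on the same target, also with AND as the only function.

The work closest to ours is that of \citet{DLO19,DLO23}, who added OR to the function set. They allowed mutation to delete subtrees and rejected all trees with more than $\ell$ leaves. For the complete truth table and $\ell=(1+c)n$ with constant $c>0$, they bounded the expected runtime between $\Omega(n\log n)$ and $O(\ell n\log^2n)=O(n^2\log^2n)$ \citep[Theorems 2, 4 and 5]{DLO23}. Their experiments suggested that the upper bound is pessimistic, and they posed the removal of the size limit as an open problem. To our knowledge, these bounds have not been improved.

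In this paper we prove matching upper and lower bounds for all size limits. The expected runtime is $\Theta(n\log n)$ if $\ell\ge(1+c)n$, including $\ell=\infty$. Thus the unnecessary function costs at most a constant factor. Every limit $\ell=n+o(n)$ gives an asymptotically larger runtime, which reaches $\Theta(n^2)$ for $\ell=n$.

The earlier proof counts only the progress made by insertions at the root. We count insertions at all nodes that have no OR above them, which requires overcoming two difficulties. First, most of the tree might lie below OR nodes. Second, a substitution below an OR node can be accepted even though the program then ceases to imply some variable. We bound both effects on average over the run, using potential functions that describe the shape of the tree. For the lower bound, we show that a tight limit fills up with duplicate leaves that take a long time to remove.

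\section{Preliminaries}\label{sec:prelim}

A program is a binary tree whose inner nodes are AND or OR nodes and whose leaves carry variables from $x_1,\dots,x_n$. A leaf carrying $x_i$ has \emph{label} $i$. The target is $\andn=x_1\wedge\dots\wedge x_n$, except when we treat $\orn=x_1\vee\dots\vee x_n$ by symmetry. The fitness $f(X)$ of a tree $X$ is the number of training inputs on which $X$ and the target disagree. Until Section~\ref{sec:poly}, the training set consists of all $2^n$ inputs.

We study RLS-GP with the HVL-Prime operator with subtree deletion \citep[Algorithms 1 and 2]{DLO23}. Each iteration creates an offspring $X'$ of the current tree $X$ by one of the following operations. The operation and all choices within it are uniformly random.
\begin{itemize}
\item \emph{Insertion.} Choose a node $v$, a label, and one of AND and OR. Put a new node of this type in the place of $v$. Its children, in random order, are $v$ and a new leaf with the chosen label.
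\item \emph{Deletion.} Choose a node $v$ and replace its parent by its sibling. This removes the parent and the subtree at $v$.
\item \emph{Substitution.} Choose a leaf and a label, and give the leaf this label.
\end{itemize}
The offspring replaces $X$ if it has at most $\ell$ leaves and $f(X')\le f(X)$. The root has no parent, so we take choosing it for deletion to have no effect. The standard initial tree is empty, and the first iteration turns it into a single leaf. We ignore this iteration and consider runs $X_0,X_1,\dots$ from a fixed tree $X_0$ with $L_0$ leaves, $1\le L_0\le\ell$. The runtime $T$ is the first time at which $X_t$ computes the target.

Throughout, $d=\ell-n\ge0$, $H_j=\sum_{i=1}^j1/i$, and $n$ is sufficiently large. Constants in asymptotic notation do not depend on $\ell$, on $X_0$, or on the stopping times used below.

Let $L$ be the number of leaves of the current tree and $N=2L-1$ its number of nodes. The tree is \emph{full} if $L=\ell$. We set $I=0$ for a full tree and $I=1$ otherwise. The subtree at a node $v$ has $|v|$ leaves and computes a monotone function $g_v$. The whole tree computes $g$. The \emph{depth} $\dep(v)$ counts only the OR nodes among the proper ancestors of $v$. Nodes of depth $0$ are \emph{exposed}, and $M\ge1$ is their number. With $\mathcal O$ denoting the set of OR nodes, let
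\[
D=\sum_{u\in\mathcal O}|u|=\sum_{\text{leaves }\lambda}\dep(\lambda).
\]

Let $r_i$ be the input in which only $x_i$ is false, and let $S(v)=\{i: g_v(r_i)=0\}$. By monotonicity, $i\in S(v)$ if and only if $g_v$ implies $x_i$. We write $S$ for this set at the root and measure progress by $k=n-|S|$. The label of every exposed leaf is in $S$. Every tree is true on the all-true input, so a tree computes \andn{} exactly when $k=0$.

Adapting terms of \citet{DKLL18}, we call a leaf \emph{redundant} if replacing it by the constant true leaves $g$ unchanged. A leaf with label $i$ is \emph{critical} if this replacement changes $g(r_i)$ from false to true. Let $b$ be the number of critical leaves that are not exposed.

\begin{lemma}\label{lem:basic}
The following hold for every tree.
\begin{enumerate}
\item[(a)] AND-insertions are accepted if the tree is not full. Deletions of a child of an OR node and deletions of a redundant leaf are always accepted.
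\item[(b)] An accepted mutation increases $k$ only if it gives a critical, non-exposed leaf a label outside $S$. The increase is then one.
\item[(c)] A non-critical leaf with a label in $S$ is redundant. If two leaves have the same label and the path between them passes only through AND nodes, each of them is redundant.
\item[(d)] $b\le2\sum_{u\in\mathcal O}|S(u)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let the offspring compute $g'$. We use two properties of selection.
\begin{enumerate}
\item[(S1)] If $g'\le g$ pointwise, then $f(X')\le f(X)$ and $k$ does not increase.
\item[(S2)] If $g'\ge g$ pointwise and $g'(r_i)\ne g(r_i)$ for some $i$, then $f(X')>f(X)$.
\end{enumerate}
All mutations in (a) satisfy $g'\le g$, which proves (a).

For (b), OR-insertions and deletions of a child of an AND node satisfy $g'\ge g$. So do substitutions by a label $j\in S$, because $x_j$ is true whenever $g$ is. By (S2), these mutations preserve $S$ when they are accepted. It remains to consider the replacement of a label $i$ by some $j\notin S$. The old leaf is true on every $r_h$ with $h\ne i$. Hence only $i$ can leave $S$, and only if the leaf is critical. If the leaf is exposed, then $j$ enters $S$, so $k$ does not increase.

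For (c), replacing a leaf with label $i$ by true affects only inputs in which $x_i$ is false. If $i\in S$ and the leaf is not critical, the result is still false on $r_i$. By monotonicity it is false on all these inputs, as is $g$. In the second statement, the lowest common ancestor of the two leaves computes a conjunction that has $x_i$ as a conjunct twice.

For (d), take a critical, non-exposed leaf with label $i$, and let $u$ be its lowest OR ancestor. On $r_i$, switching the leaf to true switches all its ancestors from false to true. Hence $i\in S(u)$. Two critical leaves with label $i$ cannot have an AND node as their lowest common ancestor, since both children of that node would be false on $r_i$ and one leaf can switch only one of them. Thus each pair $(u,i)$ arises from at most one leaf per child of $u$.
\end{proof}

It is convenient to rescale probabilities. The \emph{rate} of a set of mutations is $3N$ times its probability. At each node, deletion has rate $1$, and AND-insertion and OR-insertion each have rate $1/2$. At each leaf, substitution has rate $N/L\le2$. For a function $\Phi$ on trees and a bounded stopping time $\tau$, define
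\[
\Delta\Phi(X)=3N(X)\,E[\Phi(X_{t+1})-\Phi(X_t)\mid X_t=X],
\qquad
\tot{\Phi}=E\Big[\sum_{t<\tau}\frac{\Phi(X_t)}{3N(X_t)}\Big].
\]
Only finitely many trees can occur up to time $\tau$, so these expectations are finite. The telescoping argument behind the additive drift theorem \citep{HY01} gives
\begin{equation}\label{eq:drift}
-\tot{\Delta\Phi}=\Phi(X_0)-E[\Phi(X_\tau)]\le\Phi(X_0)\qquad\text{whenever }\Phi\ge0.
\end{equation}
The expected number of iterations before $\tau$ in which the tree is not full is $3\tot{IN}$. We express our estimates in terms of
\[
W=L_0+\tot{IN}.
\]

\section{Complete truth table}\label{sec:ctt}

This section proves our main result. For $\ell=\infty$, fractions with $d$ in the denominator are read as zero.

\begin{theorem}\label{thm:main}
Consider RLS-GP with subtree deletion on \andn{}, with the functions AND and OR, the terminals $x_1,\dots,x_n$, the complete truth table, and a size limit $\ell=n+d$, where $0\le d\le\infty$.
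\begin{enumerate}
\item[(i)] From every initial tree with $L_0\le\ell$ leaves,
\[
E[T]=O\Big(L_0+n\log n+\frac{n^2\log(d+2)}{d+1}\Big).
\]
\item[(ii)] From the empty tree,
\[
E[T]=\Theta\Big(n\log n+\frac{n^2\log(d+2)}{d+1}\Big).
\]
\end{enumerate}
\end{theorem}

Like \citet{DLO23}, we treat iterations with full and non-full trees separately. In a non-full tree, $k$ decreases at rate at least $(M/2)(k/n)$. In any tree, it increases at rate at most $2b\,k/n$, by Lemma~\ref{lem:basic}(b). We will show that, on average, $b$ is an arbitrarily small fraction of $IN$ (Lemma~\ref{lem:critical}), whereas $IM$ is a constant fraction of it (Lemma~\ref{lem:exposed}). Lemmas~\ref{lem:turnover} to~\ref{lem:exposed} hold for every bounded stopping time $\tau$.

We begin with an averaged form of the count of deletable leaves in the proof of Theorem~4 of \citet{DLO23}.

\begin{lemma}\label{lem:turnover}
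We have $\tot{D}\le W$ and $\tot{L-|S|}\le W$.
\end{lemma}

\begin{proof}
Let $Q$ be the number of exposed leaves that share their label with another exposed leaf. By Lemma~\ref{lem:basic}, each of them can be deleted, as can each child of each OR node. Therefore $\Delta L\le IN-D-Q$, and \eqref{eq:drift} gives $\tot{D+Q}\le W$. At most $D$ leaves are not exposed. The exposed leaves not counted by $Q$ have distinct labels in $S$. Hence $L-|S|\le D+Q$.
\end{proof}

By Lemma~\ref{lem:basic}(d), bounding $b$ reduces to showing that the two children of an OR node rarely imply the same variable. A single deletion can enlarge $S(u)$ considerably, so we use a quantity that anticipates deletions.

A \emph{random pruning} of a subtree replaces each of its OR nodes by one of the two children, chosen uniformly and independently. The result is a conjunction of variables. Let $\pi_i(v)$ be the probability that label $i$ occurs in a random pruning of the subtree at $v$. If $v$ has children $v_1$ and $v_2$, then
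\begin{equation}\label{eq:pi}
\pi_i(v)=
\begin{cases}
1-(1-\pi_i(v_1))(1-\pi_i(v_2))&\text{if $v$ is an AND node},\\
(\pi_i(v_1)+\pi_i(v_2))/2&\text{if $v$ is an OR node}.
\end{cases}
\end{equation}
Every pruning implies $g_v$, so $\pi_i(v)=1$ for all $i\in S(v)$. The \emph{overlap} of an OR node $u$ with children $u_1$ and $u_2$ is
\[
c(u)=\sum_{i=1}^n\pi_i(u_1)\pi_i(u_2).
\]
Since $S(u)=S(u_1)\cap S(u_2)$, we have $c(u)\ge|S(u)|$. Also, $c(u)$ is at most the number of labels that occur under both children.

An OR-insertion of label $j$ at $v$ creates a node of overlap $\pi_j(v)$. New OR nodes therefore introduce overlap at rate
\[
B=\frac1{2n}\sum_{(v,j)}\pi_j(v),
\]
where the sum runs over the OR-insertions that would be accepted.

\begin{lemma}\label{lem:birth}
We have $\tot{B}=O(W/\log n)$.
\end{lemma}

\begin{proof}
Let $P(v)$ be the sum of $2^{-\dep(\lambda)}$ over the leaves $\lambda$ of the subtree at $v$, and let $P$ be its value at the root. For an OR node with children $u_1$ and $u_2$, deleting $u_1$ changes $P$ by $P(u_2)-P(u_1)$. Deleting $u_2$ has the opposite effect. Both deletions are accepted, so their contributions to $\Delta P$ cancel. Other deletions and substitutions do not increase $P$. An insertion adds a leaf that contributes at most $1$, and an OR-insertion at $v$ also halves the contribution $P(v)$.

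Let $G$ be the rate of accepted OR-insertions at nodes with $P(v)>\sqrt n$. Then $\Delta P\le IN-G\sqrt n/2$. Since $P(X_0)\le L_0$, \eqref{eq:drift} gives $\tot{G}\le2W/\sqrt n$.

Put $h=\frac14\log_2n$. Nodes with $P(v)>\sqrt n$ contribute at most $G$ to $B$. The depths of all nodes sum to $\sum_{u\in\mathcal O}(2|u|-2)\le2D$. Hence at most $2D/h$ nodes have depth at least $h$, and each contributes at most $1/2$. For any remaining node $v$, the sum $\sum_j\pi_j(v)$ is at most the expected number of leaves in a pruning, which is $2^{\dep(v)}P(v)\le n^{3/4}$. Altogether,
\[
B\le G+D/h+n^{-1/4}IN,
\]
and the claim follows from Lemma~\ref{lem:turnover}.
\end{proof}

An existing OR node gains overlap slowly unless both of its subtrees are large. The next proof shows that the smaller subtree, suitably weighted, grows at a relative rate of at most $3/2$, while the node is removed at rate at least $2$.

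\begin{lemma}\label{lem:critical}
For every constant $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, for all sufficiently large $n$, $\tot{b}\le\varepsilon W+C_\varepsilon L_0$.
\end{lemma}

\begin{proof}
If the subtree at $v$ has $a$ AND nodes and $o$ OR nodes, let $y(v)=2a+o+1$. Then $|v|\le y(v)\le2|v|$. Set $\gamma=\varepsilon/512$ and $Y=\gamma n$. For an OR node $u$ with children $u_1$ and $u_2$, define
\begin{align*}
m(u)&=\min\{y(u_1),y(u_2)\},\\
\varphi(u)&=\min\{n,\;Y^{-1/4}m(u)^{5/4}\},\\
\psi(u)&=\varphi(u)+\min\{Y,\;\varphi(u)+c(u)\}.
\end{align*}
Our potential is $\Psi=\sum_{u\in\mathcal O}\psi(u)$.

We first check that $c(u)\le\psi(u)$. This is clear if $c(u)\le Y$. Otherwise, $c(u)\le\min\{n,m(u)\}$ gives $m(u)>Y$, and so $\varphi(u)\ge\min\{n,m(u)\}\ge c(u)$. By Lemma~\ref{lem:basic}(d), it follows that $b\le2\Psi$.

Fix $u\in\mathcal O$. We write $\Delta_u$ for the rate-weighted change caused by the accepted mutations that leave $u$ in the tree.

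\emph{Change of $\varphi$.} We claim that
\begin{equation}\label{eq:phi}
\Delta_u\varphi(u)\le\tfrac{31}{16}\varphi(u)+O(Y^{-1/4}).
\end{equation}
If $\varphi(u)=n$, it cannot increase. Otherwise, let $w$ be a child of $u$ with $y:=y(w)=m(u)$, and let its subtree have $a$ AND nodes and $o$ OR nodes. After a mutation, $\varphi(u)\le Y^{-1/4}(y')^{5/4}$, where $y'$ is the value for the subtree now in the place of $w$.

The subtree at $w$ has $2a+2o+1$ nodes. AND-insertions raise $y$ by $2$ and OR-insertions raise it by $1$, each at rate at most $a+o+1/2$. Deletions of children of its OR nodes lower $y$ by at least $1$, at rate $2o$. No other mutation raises $y$. Each of these three rates is at most $2y$. For $\delta\in\{-1,1,2\}$ we have $(y+\delta)^{5/4}=y^{5/4}+\frac54y^{1/4}\delta+O(y^{-3/4})$. Since $3a+o+\frac32\le\frac32y$, the rate-weighted change of $y^{5/4}$ is at most
\[
\tfrac54y^{1/4}\big(3a+o+\tfrac32\big)+O(y^{1/4})
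\le\tfrac{15}8y^{5/4}+O(y^{1/4})
\le\tfrac{31}{16}y^{5/4}+O(1).
\]
This proves \eqref{eq:phi}.

\emph{Change of $c$.} Let $w$ be a proper descendant of $u$. By \eqref{eq:pi}, $c(u)$ is an affine, non-decreasing function of $(\pi_i(w))_i$ when the tree outside the subtree at $w$ is fixed. If $w$ is an OR node, the deletions of its two children thus have cancelling effects on $c(u)$. If $w$ is an AND node, deleting one of its children does not increase $c(u)$.

An insertion or substitution with label $j$ increases no $\pi_i$ with $i\ne j$. It therefore raises $c(u)$ by at most $1$, and only if $j$ occurs under the other child of $u$. Insertions and substitutions in the subtree at $u_1$ have total rate at most $4|u_1|$, and their label occurs under $u_2$ with probability at most $|u_2|/n$. The same holds with the children exchanged. Hence
\begin{equation}\label{eq:c}
\Delta_uc(u)\le8|u_1||u_2|/n\le8\,m(u)|u|/n.
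\end{equation}

\emph{Change of $\Psi$.} If $\varphi(u)+c(u)\ge Y$, the second summand of $\psi(u)$ cannot increase. Otherwise $m(u)<Y$ and $\psi(u)=2\varphi(u)+c(u)$, while $\psi(u)\le2\varphi(u)+c(u)$ holds after any mutation. In both cases, \eqref{eq:phi} and \eqref{eq:c} give
\[
\Delta_u\psi(u)\le\tfrac{31}{16}\psi(u)+8\gamma|u|+O(Y^{-1/4}).
\]
Deleting either child removes $u$, so the mutations that remove $u$ contribute at most $-2\psi(u)$. A new OR node, created by inserting label $j$ at $v$, has $m=1$ and hence $\psi\le2Y^{-1/4}+\pi_j(v)$. Summing over all nodes and using $|\mathcal O|\le D$, we obtain
\[
\Delta\Psi\le-\Psi/16+8\gamma D+O(Y^{-1/4})(D+IN)+B.
\]
Now \eqref{eq:drift} and Lemmas~\ref{lem:turnover} and~\ref{lem:birth} yield
\[
\tot{b}\le2\tot{\Psi}\le32\Psi(X_0)+(256\gamma+o(1))W\le32\Psi(X_0)+\varepsilon W.
\]

\emph{Initial value.} A label with $p\ge1$ occurrences appears under both children of exactly $p-1$ nodes, so $\sum_uc(u)\le L_0$. For any $s>0$, the nodes $v$ with $|v|\ge s$ form a tree with at most $L_0/s$ minimal nodes. Hence at most $L_0/s$ nodes have two such children. If $2^q\le m(u)<2^{q+1}$, both children of $u$ have at least $2^{q-1}$ leaves. Consequently,
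\[
\sum_u\varphi(u)\le\sum_{q\ge0}2^{1-q}L_0\min\{n,\;Y^{-1/4}2^{5(q+1)/4}\}=O(\gamma^{-1/4}L_0),
\]
as one sees by splitting the sum at $2^q=n$ into two geometric series. Since $\psi\le2\varphi+c$, we get $\Psi(X_0)=O(\gamma^{-1/4}L_0)$.
\end{proof}

We next show that the part of the tree below the OR nodes cannot sustain itself. The delicate nodes are the AND nodes of depth one, for which deletions at the single OR ancestor do not outweigh insertions. The leaves next to them make up the difference: unless they are critical, they can either be deleted or would reduce $k$ if they became exposed.

\begin{lemma}\label{lem:exposed}
We have $\tot{IN}\le20(L_0+n)+60\tot{IM}+60\tot{b}$.
\end{lemma}

\begin{proof}
Give each AND node weight $1$. Give each OR node weight $0.9$ if its depth is at most $1$, and weight $0.6$ otherwise. Let $V$ be $k$ plus the total weight. Then $V\ge0$ and $V(X_0)\le n+L_0$. By \eqref{eq:drift}, it suffices to prove
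\begin{equation}\label{eq:V}
\Delta V\le I\,(3M-N/20)+3b.
\end{equation}
We account separately for new nodes, for existing nodes, and for $k$.

An insertion at $v$ creates an inner node of depth $\dep(v)$. Insertions at $v$ thus add weight at rate at most $0.95I$ if $\dep(v)\le1$, and at most $0.8I$ otherwise. We charge this to the parent of $v$. This leaves an uncharged amount of $0.95I$ for the root.

A node of depth $h$ is removed at rate at least $h$, because at each OR ancestor the child containing it can be deleted. An OR node of depth $h$ is removed at rate at least $h+2$, because its own children can also be deleted. The weight of an existing node increases only when an OR node moves from depth $2$ to depth $1$. This requires deleting, at one of its two OR ancestors, the child that does not contain it. It has rate $2$ and adds weight $0.3$. Increases of $k$ contribute at most $2b$, by Lemma~\ref{lem:basic}(b).

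For the AND nodes of depth $1$ we use a sharper estimate. Let $w$ be a child of an exposed OR node. The nodes of depth $1$ in the subtree at $w$ form the \emph{block} of $w$, and the blocks partition the nodes of depth $1$. Suppose that the block has $a$ AND nodes and $o$ OR nodes. It then contains $a+1-o$ leaves. Let $p_1$ of these be critical, $p_2$ redundant, and $p_3$ neither. If $a\ge1$, the following accepted deletions are available, each at rate $1$.
\begin{itemize}
\item Deleting $w$ removes all $a$ AND nodes of the block.
\item Deleting any of the $p_2$ redundant leaves removes one AND node of the block.
\item Deleting the sibling of $w$ exposes the leaves of the block. By Lemma~\ref{lem:basic}(c), those counted by $p_3$ have distinct labels outside $S$. Hence $k$ falls by at least $p_3$.
\end{itemize}
These effects contribute at most $-(a+p_2+p_3)\le-2a+o+p_1$ to $\Delta V$. For $a=0$ we count no effect, and the bound $-2a+o+p_1\ge0$ remains valid. We assign $-2$ to each AND node of the block and $+1$ to each of its OR nodes. The terms $p_1$ sum to at most $b$ over all blocks.

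The amounts assigned to the non-exposed inner nodes are therefore bounded as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}\hline
Node & Insertions at its children & Other terms & Sum for $I=1$\\\hline
AND, depth $1$ & $1.9I$ & $-2$ & $-0.1$\\
AND, depth $\ge2$ & $1.6I$ & $-2$ & $-0.4$\\
OR, depth $1$ & $1.6I$ & $-3\cdot0.9+1$ & $-0.1$\\
OR, depth $2$ & $1.6I$ & $-4\cdot0.6+2\cdot0.3$ & $-0.2$\\
OR, depth $\ge3$ & $1.6I$ & $-5\cdot0.6$ & $-1.4$\\\hline
\end{tabular}
\end{center}
Each exposed inner node is charged at most $1.9I$. For $I=0$ we obtain $\Delta V\le3b$. For $I=1$, at most $M$ of the $(N-1)/2$ inner nodes are exposed, and so
\[
\Delta V\le-0.1\cdot\frac{N-1}2+2M+0.95+3b\le-\frac N{20}+3M+3b.
\]
This proves \eqref{eq:V}.
\end{proof}

These estimates combine to bound the time needed to reach any given value of $k$.

\begin{lemma}\label{lem:level}
For an integer $j\ge0$, let $T_j$ be the first time at which $k\le j$. Suppose that $k_0:=k(X_0)>j$, and put $K=L_0+n+n(H_{k_0}-H_j)$. The expected number of iterations before $T_j$ with a non-full tree is $O(K)$, and
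\[
E[T_j]=O\Big(K+\frac{nK}{d+j+1}\Big).
\]
\end{lemma}

\begin{proof}
Take $\tau=\min\{T_j,t_0\}$ for a fixed $t_0$, and let $\Phi=n(H_{\max\{k,j\}}-H_j)$. Before time $\tau$ we have $k>j$. An AND-insertion of a label outside $S$ at an exposed node lowers $\Phi$ by at least $n/k$. Such insertions are accepted at rate $IMk/(2n)$. By Lemma~\ref{lem:basic}(b), $\Phi$ rises at rate at most $2bk/n$, each time by $n/(k+1)$. Hence $\Delta\Phi\le-IM/2+2b$, and \eqref{eq:drift} gives
\[
\tot{IM}\le2n(H_{k_0}-H_j)+4\tot{b}.
\]
With Lemma~\ref{lem:exposed}, this shows $W\le120K+300\tot{b}$. Lemma~\ref{lem:critical} with $\varepsilon=1/600$ then gives $W=O(K)$.

The expected number of iterations before $\tau$ with a non-full tree is at most $3W$. Every tree satisfies $L\ge|S|$. A full tree with $k>j$ satisfies $L-|S|\ge d+j+1$ and $3N\le6\ell$. By Lemma~\ref{lem:turnover}, the expected number of iterations before $\tau$ with a full tree is at most
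\[
\frac{6\ell W}{d+j+1}\le6W\Big(1+\frac n{d+j+1}\Big).
\]
For $\ell=\infty$ there are no such iterations. Both claims follow by monotone convergence as $t_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For $d\ge n$, apply Lemma~\ref{lem:level} with $j=0$. For $d<n$, all trees have fewer than $2n$ leaves. Put $j_q=2^q(d+1)$, and note that $T_{j_q}=0$ once $j_q\ge n$. For $j_q<n$, we apply the lemma to the run starting at time $T_{j_{q+1}}$. Since $H_{2j_q}-H_{j_q}\le1$, it gives
\[
E[T_{j_q}-T_{j_{q+1}}]=O(n^2/j_q).
\]
These terms sum to $O(n^2/(d+1))$. A last application, from time $T_{d+1}$ and with $j=0$, gives $E[T-T_{d+1}]=O(n^2H_{d+1}/(d+1))$.
\end{proof}

We now turn to the lower bound. Let $z$ be the number of labels absent from the tree. As $L-(n-z)\le d+z$, we have:
\begin{equation}\label{eq:dup}
\text{at most $d+z$ labels are repeated, and at most $2(d+z)$ leaves carry them.}
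\end{equation}
We will show that a non-full tree is likely to acquire a repeated label that lasts for $\Omega(n)$ iterations. There is room for few such labels, so the tree must be full most of the time. This reasoning is in the spirit of the queueing formula of \citet{Little61} and of the occupation time estimate of \citet[Lemma 3.8]{DKLL18}.

An \emph{anchor} is an exposed leaf whose label occurs nowhere else in the tree. An exposed leaf is \emph{shielded} if the subtree at its sibling contains an anchor. A label is \emph{pinned} if it occurs on exactly two leaves and both are shielded. Let $\sigma=T_{\lfloor n/20\rfloor}$.

\begin{lemma}\label{lem:pinned}
Let $d\le n/20$ and $t\ge\sigma$. Conditional on the run up to time $t$, the following hold for the next iteration.
\begin{enumerate}
\item[(a)] If the tree is not full, a new label becomes pinned with probability at least $1/40$.
\item[(b)] Any given pinned label ceases to be pinned with probability at most $8/n$.
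\end{enumerate}
\end{lemma}

\begin{proof}
At time $\sigma$, the tree is true on at most $2^{n/20}$ inputs. Fitness never worsens, so this remains the case. Every pruning of the tree is a conjunction that implies $g$, and hence omits at most $n/20$ labels. Let $s$ be the number of non-exposed leaves whose label occurs only once. A random pruning omits each of their labels with probability at least $1/2$. Taking expectations gives
\begin{equation}\label{eq:zs}
z+s/2\le n/20.
\end{equation}
Thus $L\ge n-z\ge0.95n$. By \eqref{eq:dup}, at most $2(d+z)+s\le0.2n$ leaves are not anchors, so there are at least $0.75n$ anchors. The sibling subtrees of the unshielded anchors contain no anchors. They are pairwise disjoint, since one that properly contained another would also contain the corresponding anchor. Hence at most $0.2n$ anchors are unshielded, and at least $0.55n$ are shielded.

For (a), consider an AND-insertion at an anchor $\lambda$ that uses the label of a shielded anchor $\lambda'\ne\lambda$. It is accepted. The new leaf is shielded by $\lambda$, and $\lambda'$ remains shielded, so the label becomes pinned. Since $N\le2.1n$, the probability of such an insertion is at least
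\[
\frac16\cdot\frac{0.75n}{2.1n}\cdot\frac{0.55n-1}n\ge\frac1{40}.
\]

For (b), mark the two leaves with the pinned label, and mark one anchor in the sibling subtree of each. The probability that the mutation chooses a marked leaf as its node, or draws the label of a marked leaf, is at most $4/L+3/n\le8/n$. Suppose that neither happens. An AND-insertion or a substitution then keeps the label pinned.

Consider an OR-insertion at a node $v$, or the deletion of a non-root node $v$. If the subtree at $v$ contains a marked anchor with label $i$, the mutation satisfies $g'\ge g$. It also makes the tree true on $r_i$, where this anchor is the only false leaf. By (S2) it is rejected. This covers every proper ancestor of a marked leaf and the siblings of the two leaves with the pinned label. Any other such mutation keeps all marked leaves present and exposed, and keeps each marked anchor in its sibling subtree. So the label remains pinned.
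\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Here $X_0$ is a single leaf, and part (i) gives the upper bound. In particular, $E[T]<\infty$, which justifies summing the bounded increments below up to time $T$. Every label has to be drawn at least once, so the coupon collector bound gives $E[T]=\Omega(n\log n)$, as in \citet[Theorem 2]{DLO23}. This proves the claim if $d+1>n/20$.

Suppose that $d+1\le n/20$. By Lemma~\ref{lem:level}, the expected number of iterations before $\sigma$ with a non-full tree is at most $C_0n$, for an absolute constant $C_0$. Choose a constant integer $\kappa_0$ with $H_{\kappa_0}\ge2(C_0+4)$, and put $\kappa=\max\{d+1,\kappa_0\}$. For large $n$ we have $\kappa\le n/20$. Let $J_t$ be the indicator of the event that $X_t$ is not full and has $z\le\kappa$.

Let $R_t$ be the minimum of $2\kappa$ and the number of pinned labels of $X_t$. If $J_t=1$, then $R_t\le2\kappa-1$ by \eqref{eq:dup}. Apply Lemma~\ref{lem:pinned}(b) to $R_t$ of the pinned labels, and Lemma~\ref{lem:pinned}(a) when $J_t=1$. For $t\ge\sigma$ this gives
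\[
E[R_{t+1}-R_t\mid X_0,\dots,X_t]\ge J_t/40-16\kappa/n.
\]
We sum over $\sigma\le t<T$, use $0\le R_t\le2\kappa$, and add the iterations before $\sigma$. The result is
\begin{equation}\label{eq:J}
E\Big[\sum_{t<T}J_t\Big]\le C_0n+80\kappa+\frac{640\kappa}nE[T].
\end{equation}

Now consider the potential $nH_{\min\{z,\kappa\}}$. It equals $nH_\kappa$ initially and $0$ at time $T$. One iteration lowers $z$ by at most one, so the potential can fall only if $1\le z\le\kappa$, and then it falls by $n/z$. This requires drawing an absent label, which has probability $z/n$. The label must also be inserted into a non-full tree or substituted at a leaf with a repeated label. By \eqref{eq:dup} and $L\ge n-z\ge0.95n$, the expected decrease in such an iteration is at most
\[
\frac I3+\frac{2(d+z)}{3L}\le J_t+\frac{2\kappa}n.
\]
Summing over $t<T$, and using \eqref{eq:J} and $80\kappa\le4n$, we get
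\[
nH_\kappa\le(C_0+4)n+\frac{642\kappa}nE[T].
\]
By the choice of $\kappa_0$, it follows that $E[T]\ge n^2H_\kappa/(1284\kappa)$. Since $d+1\le\kappa\le\kappa_0(d+1)$, this is $\Omega(n^2\log(d+2)/(d+1))$.
\end{proof}

The result transfers to disjunctions through the symmetry noted by \citet{DLO23}.

\begin{theorem}\label{thm:or}
Both parts of Theorem~\ref{thm:main} hold for the target \orn.
\end{theorem}

\begin{proof}
Exchanging AND and OR throughout a tree turns its function $g(x)$ into $\neg g(\neg x)$. The new tree disagrees with \orn{} on $x$ exactly when the old tree disagrees with \andn{} on $\neg x$. The exchange thus preserves fitness. It also preserves tree sizes and mutation probabilities, so corresponding runs have identically distributed runtimes.
\end{proof}

\section{Polynomially sized training sets}\label{sec:poly}

A single evaluation on the complete truth table involves $2^n$ inputs. When AND is the only function, \citet{LO19} showed that a linear number of well-chosen inputs suffices to evolve \andn{} exactly. Our proof uses little information about the fitness function, and it gives the same conclusion in the presence of OR.

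\begin{theorem}\label{thm:small}
Theorem~\ref{thm:main}(i) holds for every fixed training set that contains $r_1,\dots,r_n$, where $T$ is still the time to compute \andn{} exactly. If the training set is $\{r_1,\dots,r_n\}$, then Theorem~\ref{thm:main}(ii) holds as well. The same statements hold for \orn{} with the complemented inputs.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:main}(i) uses the fitness function only through (S1) and (S2). Both hold for any training set that contains all $r_i$. The lower bound makes one further use of it, in deriving \eqref{eq:zs}. For the training set $\{r_1,\dots,r_n\}$ the fitness equals $k$, so $k\le n/20$ from time $\sigma$ on. Neither an absent label nor a label whose only occurrence is below an OR node belongs to $S$. Hence $z+s\le k\le n/20$, which implies \eqref{eq:zs}. The claims for \orn{} follow as in Theorem~\ref{thm:or}.
\end{proof}

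These training sets are tailored to the target. Theorem~\ref{thm:small} therefore complements the generalisation bounds of \citet{DLO23} for uniformly sampled inputs, which we do not improve.

\section{Comparison with published experiments}

\citet[Table 3]{DLO23} report mean runtimes $\overline T$ over 500 runs in the setting of Theorem~\ref{thm:main}(ii). The table below divides their values by the orders of growth proved here.
\begin{center}
\begin{tabular}{|l|cccc|}\hline
 & $n=4$ & $n=8$ & $n=12$ & $n=16$\\\hline
$\overline T/n^2$ for $\ell=n$ & 3.20 & 2.30 & 2.26 & 2.13\\
$\overline T/(n\ln n)$ for $\ell=2n$ & 7.00 & 5.62 & 5.15 & 5.15\\
$\overline T/(n\ln n)$ for $\ell=\infty$ & 7.05 & 5.55 & 5.07 & 4.98\\\hline
\end{tabular}
\end{center}
These problem sizes are too small to test an asymptotic claim. The ratios are nevertheless consistent with the theorem, and they suggest that the true constants are much smaller than those in our proofs.

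\section{Conclusion}

We have determined, up to constant factors and for every size limit $\ell\ge n$, the expected time in which RLS-GP with AND, OR and subtree deletion evolves \andn{} and \orn{} from the complete truth table. Without a limit, the algorithm matches the coupon collector bound of order $n\log n$. A limit preserves this order exactly when it leaves room for $\Omega(n)$ spare leaves. Insisting on a program of minimum size raises the runtime to $\Theta(n^2)$.

Several questions remain. Without a limit, our runtime bound implies that the final program has $O(n\log n)$ leaves in expectation, while the published experiments suggest linear size. Our arguments rely on monotonicity, so they do not settle the conjecture of \citet{DLO23} that negated literals make the algorithm inefficient on the complete truth table. Finally, it would be interesting to know whether depth-dependent weights and random prunings can be used for targets that require both AND and OR.

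\begin{thebibliography}{10}

\bibitem[Dang et~al.(2026)]{DKO26}
Dang, D.-C., Kalkreuth, R., and Opris, A. (2026). Runtime analysis of Cartesian genetic programming in evolving Boolean functions. arXiv:2606.15923.

\bibitem[Doerr et~al.(2018)]{DKLL18}
Doerr, B., K\"otzing, T., Lagodzinski, J.~A.~G., and Lengler, J. (2018). Bounding bloat in genetic programming. arXiv:1806.02112. Extended abstract in \emph{Proc.\ GECCO 2017}.

\bibitem[Doerr et~al.(2019)]{DLO19}
Doerr, B., Lissovoi, A., and Oliveto, P.~S. (2019). Evolving Boolean functions with conjunctions and disjunctions via genetic programming. In \emph{Proc.\ GECCO 2019}. arXiv:1903.11936.

\bibitem[Doerr et~al.(2023)]{DLO23}
Doerr, B., Lissovoi, A., and Oliveto, P.~S. (2023). (1+1) genetic programming with functionally complete instruction sets can evolve Boolean conjunctions and disjunctions with arbitrarily small error. \emph{Artificial Intelligence}, 319:103906. Numbering as in arXiv:2303.07455.

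\bibitem[Durrett et~al.(2011)]{DNO11}
Durrett, G., Neumann, F., and O'Reilly, U.-M. (2011). Computational complexity analysis of simple genetic programming on two problems modeling isolated program semantics. In \emph{Proc.\ FOGA 2011}. arXiv:1007.4636.

\bibitem[He and Yao(2001)]{HY01}
He, J. and Yao, X. (2001). Drift analysis and average time complexity of evolutionary algorithms. \emph{Artificial Intelligence}, 127:57--85.

\bibitem[Koza(1992)]{Koza92}
Koza, J.~R. (1992). \emph{Genetic Programming: On the Programming of Computers by Means of Natural Selection}. MIT Press.

\bibitem[Lissovoi and Oliveto(2019)]{LO19}
Lissovoi, A. and Oliveto, P.~S. (2019). On the time and space complexity of genetic programming for evolving Boolean conjunctions. \emph{Journal of Artificial Intelligence Research}, 66:655--689.

\bibitem[Little(1961)]{Little61}
Little, J.~D.~C. (1961). A proof for the queuing formula: $L=\lambda W$. \emph{Operations Research}, 9:383--387.

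\bibitem[Mambrini and Oliveto(2016)]{MO16}
Mambrini, A. and Oliveto, P.~S. (2016). On the analysis of simple genetic programming for evolving Boolean functions. In \emph{Proc.\ EuroGP 2016}, LNCS 9594, pages 99--114.

\end{thebibliography}
\end{document}
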